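# ON ITERATED LOCAL MINIMIZATION IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

A dynamic program with a scalar state asks for a minimum of $\sum f_i(x_i,x_{i+1})$ over a box. We consider smooth nonconvex stage costs whose mixed second derivatives change sign in a chessboard pattern, along finitely many known lines. This covers the systems $x_{i+1}=g_i(x_i)+u_i$ with smooth piecewise monotone dynamics, arbitrary smooth state costs and smooth convex control costs. Global minimization is NP-hard in this class. We show that a local form of iterated minimization finds a point within $\epsilon$ of a strongly stable local minimum of a problem which differs from the given one by a linear term of size at most $\epsilon$. The work is polynomial in the number of stages, the number of lines and $\log(L/\epsilon)$, where $L$ bounds the derivatives. For polynomial stage costs with this sign pattern, the method takes polynomial time in the bit model. Each marginal function is replaced by a short table of slopes and intervals.

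*Key words.* Nonconvex programming, dynamic programming, iterated minimization, strong stability, polynomial algorithms.

## 1. Introduction

We consider the problem

$$\min\Big\{F(x)=\sum_{i=1}^{n-1}f_i(x_i,x_{i+1})\ \Big|\ x\in[0,1]^n\Big\},\qquad n\ge2. \tag{P}$$

Dynamic programming [5] eliminates the variables one after another. It forms the marginal functions

$$\phi_1=0,\qquad \phi_{i+1}(t)=\min_s\{\phi_i(s)+f_i(s,t)\mid 0\le s\le1\} \tag{1.1}$$

and then minimizes $\phi_n$. On a grid this gives accuracy $\epsilon$ with work polynomial in $1/\epsilon$, which is exponential in the number of correct digits.

Jongen, Möbert and Tammer [10] asked what remains of such a procedure if its phases are solved only locally. Their Problem A concerns iterated stationary points, and their Problem B iterated local minima. They showed that these solve the whole problem in the corresponding sense if the first phase is strongly stable in the sense of Kojima [12] and a constraint qualification holds. Results for many stages are given by Kim et al. [11]. In this theory the local solutions of the phases are supposed to be at hand. We ask whether they can be found efficiently.

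*Problem A\*.* For which stage costs can iterated minimization deliver a stationary point of (P), to accuracy $\epsilon$, with work polynomial in $n$ and $\log(1/\epsilon)$?

*Problem B\*.* Can it deliver a strongly stable local minimum within such a bound?

For general smooth data some condition is needed already when $n=2$. A deterministic method may require $\Omega(\epsilon^{-1/2})$ evaluations to find an $\epsilon$-stationary point on the square (Vavasis [18]). If the function is given by a program, that task is CLS-complete [8], and its second-order version is PLS-hard [14].

We write $D_1,D_2$ for the partial derivatives of a stage cost and impose the following *chessboard condition*.

**(V)** For each $i$ there are partitions $0=\alpha_0<\dots<\alpha_p=1$ and $0=\beta_0<\dots<\beta_q=1$ and a sign $\sigma\in\{-1,1\}$ such that

$$\sigma(-1)^{a+b}D_1D_2f_i\le0\quad\text{on }[\alpha_a,\alpha_{a+1}]\times[\beta_b,\beta_{b+1}]\quad\text{for all }a,b .$$

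We call $\alpha_1,\dots,\alpha_{p-1}$ the *outgoing turning points* of $x_i$, and $\beta_1,\dots,\beta_{q-1}$ the *incoming turning points* of $x_{i+1}$. Their total number over all stages is denoted by $m$. Condition (V) does not restrict terms which depend on one variable only.

Under (V) we answer both problems affirmatively (Theorems 2.1, 3.1 and 3.2). In Problem B\* accuracy has the following meaning. We compute a vector $c$ with $\|c\|\le\epsilon$ and a point within $\epsilon$ of a strongly stable local minimum of

$$\min\{F_c(x)=F(x)+c^\top x\mid x\in[0,1]^n\}. \tag{P$_c$}$$

Here and below $\|\cdot\|$ is the maximum norm.

EXAMPLE 1.1. Let

$$f_i(s,t)=q_i(s)+\tilde q_i(t)+r_i\big(h_i(t)-g_i(s)\big),$$

where all functions are smooth, $r_i$ is convex and $g_i,h_i$ are piecewise monotone. Then $D_1D_2f_i=-r_i''\,g_i'(s)\,h_i'(t)$, and (V) holds. For $h_i(t)=t$ this is the optimal control problem for $x_{i+1}=g_i(x_i)+u_i$ with bounded states and control cost $r_i(u_i)$. It is also the problem of finding the most probable trajectory of a scalar nonlinear system with additive log-concave noise. The class contains Nesterov's Chebyshev–Rosenbrock function, for which piecewise linear descent paths from the standard starting point need exponentially many segments [9].

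EXAMPLE 1.2. Let $a_1,\dots,a_{n-1}$ be positive integers with sum $A$. On $[-A,A]^n$ put

$$F(x)=x_1^2+\sum_{i=1}^{n-1}\big(x_{i+1}^2-(x_i+a_i)^2\big)^2+x_n^2 .$$

After rescaling, this is an instance of Example 1.1. If some sum $\pm a_1\pm\dots\pm a_{n-1}$ vanishes, then $\min F=0$. Conversely, let $F(x)\le\delta^4$ with $\delta=1/(2n)$. Then $|x_1|,|x_n|\le\delta$, and each $x_{i+1}$ is within $\delta$ of one of the numbers $\pm(x_i+a_i)$. So some signed sum has modulus at most $(n+1)\delta<1$ and must vanish. Hence global minimization under (V) is NP-hard, by reduction from the partition problem. For quartics on a path, without (V), NP-hardness is shown by Del Pia and Khajavirad [7], who also solve the quadratic case globally.

Finding a local minimum of a general quadratic program is NP-hard. Ahmadi and Zhang [1], who proved this, asked for classes in which local minimization is easier than global minimization. Known examples are knapsack problems [15], [17] and quadratic programs with one negative eigenvalue [13].

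The case $m=0$ of (V) is that of a submodular function, up to reflections of the variables. Our use of monotone policies and noncrossing trajectories comes from Topkis [16] and from Aubry and Le Daeron [2], and the method of lower and upper solutions is classical. The general algorithms for that case are polynomial in $1/\epsilon$ [3], or they use nested bisection, whose cost is exponential in $n$ [6].

For $m>0$ there are two further difficulties. The turning points may divide the cube into exponentially many boxes, and local solutions of a phase at different parameter values may belong to unrelated branches. The tables of §2 deal with both.

## 2. Problem A\*: Computing stationary points

Throughout, (V) holds and the turning points are given. The $f_i$ are $C^3$-functions, and $L\ge1$ is a known number such that their partial derivatives of orders one to three have modulus at most $L/8$ on $[0,1]^2$. We put $f_0=f_n=0$ and, for $0<\epsilon\le\frac12$,

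$$\lambda=nm+\log_2(nL/\epsilon).$$

An *evaluation* is the approximate computation of $D_1f_i$ or $D_2f_i$ at one point. The admissible errors are stated in the proofs.

By continuity, $D_1D_2f_i$ vanishes on the inner lines of the chessboard. Consequently,

$$D_1f_i(\alpha,\cdot)\ \text{ and }\ D_2f_i(\cdot,\beta)\ \text{ are constant} \tag{2.1}$$

for every outgoing turning point $\alpha$ of $x_i$ and every incoming turning point $\beta$ of $x_{i+1}$.

A *chain function* $G$ is a sum of consecutive stage costs plus a linear function. Its partial derivatives $\partial_jG$ are Lipschitz with constant $L$. A *box* $B$ is a product of intervals $B_j=[l_j,u_j]\subset[0,1]$, one for each variable of $G$. These intervals may be single points. A point $x\in B$ is *$\eta$-stationary on $B$ in coordinate $j$* if

$$\partial_jG(x)\le\eta\quad\text{unless }x_j=l_j, \tag{2.2.a}$$

$$\partial_jG(x)\ge-\eta\quad\text{unless }x_j=u_j. \tag{2.2.b}$$

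The box is *$\mu$-closed for $G$ in coordinate $j$*, where $\mu>0$, if

$$\begin{aligned}&\partial_jG\le-\mu\ \text{ on the face }x_j=l_j,&&\text{unless }l_j=0,\\ &\partial_jG\ge\mu\ \text{ on the face }x_j=u_j,&&\text{unless }u_j=1.\end{aligned} \tag{2.3}$$

If no coordinate is named, all coordinates are meant.

We call $B$ *oriented* if, for each stage cost $f_j$ in $G$, the function $D_1D_2f_j$ does not change sign on $B_j\times B_{j+1}$. Then there are signs $e_j$ with $e_je_{j+1}D_1D_2f_j\le0$ on $B$, and the first of them may be taken to be $1$. After substituting $1-x_j$ for $x_j$ wherever $e_j=-1$, we have for $x,z\in B$:

$$z\ge x,\quad z_j=x_j\quad\Longrightarrow\quad\partial_jG(z)\le\partial_jG(x). \tag{2.4}$$

The first lemma avoids nested bisection on an oriented box.

LEMMA 2.1. *Let $G$ be a chain function, $B$ an oriented box and $0<\eta\le\frac12$. An $\eta$-stationary point on $B$ can be found with $O(n^2\log^2(L/\eta))$ evaluations.*

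PROOF. We may assume (2.4). Put $\gamma=\eta/3$ and $\delta=\gamma/L$. Values of $\partial_jG$ are computed with error at most $\gamma$, and all tests refer to the computed values.

We maintain points $v\le w$ of $B$ such that $v$ satisfies (2.2.a) and $w$ satisfies (2.2.b) in every coordinate. Initially $v=l$ and $w=u$.

One step runs as follows. Let $i$ be the first index with $w_i-v_i>\delta$. Put $z_j=v_j$ for $j<i$ and $z_i=(v_i+w_i)/2$. For $j=i,i+1,\dots$ let $r_j(t)$ be the value of $\partial_jG$ when $(x_{j-1},x_j,x_{j+1})=(z_{j-1},z_j,t)$, and apply the first rule that fits.

(a) If $r_j(v_{j+1})\le0$, replace $v_i,\dots,v_j$ by $z_i,\dots,z_j$ and end the step.

(b) If $r_j(w_{j+1})\ge0$, replace $w_i,\dots,w_j$ by $z_i,\dots,z_j$ and end the step.

(c) Otherwise bisect $[v_{j+1},w_{j+1}]$ down to length $\delta$, keeping a sign change of $r_j$. An end point $z_{j+1}$ of the final interval satisfies $|r_j(z_{j+1})|\le2\gamma$. Continue with $j+1$.

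For the last variable $r_j$ is a constant, so (a) or (b) applies there.

In case (a) the new $v$ has partial derivatives at most $2\gamma$ in the coordinates $i,\dots,j$. In the other coordinates (2.2.a) persists by (2.4). Case (b) is symmetric, except that the left neighbor of $z_i$ becomes $w_{i-1}$ instead of $v_{i-1}$. This changes $\partial_iG$ by at most $L\delta=\gamma$, so (2.2.b) holds. Each step halves $w_i-v_i$. Hence $\|w-v\|\le\delta$ after $O(n\log(1/\delta))$ steps, each of which uses $O(n\log(1/\delta))$ evaluations.

Finally put $x_j=v_j$ if the computed value of $\partial_jG(v)$ is positive, and $x_j=w_j$ otherwise. In the first case $\partial_jG(x)\ge-2\gamma$, and (2.2.a) is inherited from $v$ by (2.4). In the second case $\partial_jG(x)\le2\gamma$, and (2.2.b) is inherited from $w$. ■

A nearly stationary point determines two smaller boxes. A small linear term makes either of them closed.

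LEMMA 2.2. *Let $B$ be oriented, with signs $e_j$, and $\mu$-closed for $G$ in the coordinates $j\in S$. Let $x$ be $\eta$-stationary on $B$ in these coordinates, where $0<\eta<\mu/2$. Put*

$$B^\pm=\{z\in B\mid \pm e_j(z_j-x_j)\ge0\text{ for all }j\},\qquad G^\pm(z)=G(z)\mp\frac\mu2\sum_{j\in S}e_jz_j .$$

*Then $B^\pm$ is $(\mu/2-\eta)$-closed for $G^\pm$ in the coordinates $j\in S$.*

PROOF. By symmetry it suffices to treat $B^+$ when all $e_j=1$. Let $j\in S$. The upper face of $B^+$ lies in the upper face of $B$, so $\partial_jG^+\ge\mu/2$ there unless $u_j=1$. If $x_j=l_j$, the lower face of $B^+$ lies in that of $B$, and its inequality is only strengthened. If $x_j>l_j$, then (2.4) and (2.2.a) give $\partial_jG^+\le\eta-\mu/2$ on the lower face. ■

Now we describe the substitute for the marginal functions (1.1). A *table of depth $k$* contains the following data for each stage $i=1,\dots,k$.

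- A list of at least two *nodes* $s_0\le\dots\le s_r$ in $[0,1]$. Entries with equal values count as different nodes. We put $I_i=[s_0,s_r]$. Two successive nodes bound a *cell*, and a *range* consists of one or more successive cells.
- A *slope* $p(s)$ for each node $s$, with $p=0$ at stage 1, and a *price* $c(C)$ for each cell $C$.
- If $i\ge2$, a range $J(C)$ of stage $i-1$ for each cell $C$.

The slopes take the place of $\phi_i'$, the ranges $J(C)$ take the place of a policy, and the prices will make up the perturbation $c$. We write $c^-(s)$ and $c^+(s)$ for the prices of the cells to the left and to the right of a node $s$.

Let $\mu>0$. We say that a range $[s,s']$ of stage $i$ *holds* the point $t$ if

$$p(s)+c^+(s)+D_1f_i(s,t)\le-\mu\quad\text{unless }s=0, \tag{2.5.a}$$

$$p(s')+c^-(s')+D_1f_i(s',t)\ge\mu\quad\text{unless }s'=1. \tag{2.5.b}$$

The table has *margin* $\mu$ if the following conditions are fulfilled. In (T2) and (T3), $C=[t,t']$ runs through the cells of stage $i+1$, for $1\le i<k$.

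**(T1)** $c^-(s)-c^+(s)\ge4\mu$ at every inner node $s$ of every list.

**(T2)** $D_1D_2f_i$ does not change sign on $I_i\times C$, and $J(C)$ holds every point of $C$.

**(T3)** For all $z\in J(C)$ we have $D_2f_i(z,t)\le p(t)$ unless $t=0$, and $D_2f_i(z,t')\ge p(t')$ unless $t'=1$.

Condition (T1) provides a *test* for an inner node $s$ of stage $i$ at a point $t$. Compute

$$p(s)+\tfrac12\big(c^-(s)+c^+(s)\big)+D_1f_i(s,t) \tag{2.6}$$

with error at most $\mu$. If the result is nonpositive, then $s$ satisfies (2.5.a), and we call it a *left end* for $t$. Otherwise it satisfies (2.5.b) in the role of $s'$, and we call it a *right end* for $t$. Every slope that we use is a value of some $D_2f_j$. We store its arguments and evaluate it when needed.

The next lemma is the backward pass through a table. It selects one oriented box without any backtracking.

LEMMA 2.3. *Consider a table of depth at least $k\ge1$, with margin $\mu\le1$ and at most $N$ inner nodes. Let $J$ be a range of stage $k$ which holds $t$, and suppose that $D_1D_2f_k(\cdot,t)$ does not change sign on $J$. With at most $N$ tests and $N$ applications of Lemma 2.1 one finds*

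*a. cells $C_1,\dots,C_k$, where $C_k$ belongs to $J$ and $C_i$ belongs to $J(C_{i+1})$ for $i<k$,*

*b. intervals $B_i\subset C_i$ and numbers $c_i$ with $|c_i-c(C_i)|\le\mu/8$,*

*such that $B_1\times\dots\times B_k\times\{t\}$ is oriented and is $\nu$-closed for $\sum_{i\le k}(f_i+c_ix_i)$ in the coordinates $1,\dots,k$. Here $4^{-N}\mu/8\le\nu\le\mu/8$, and Lemma 2.1 is only applied with $\eta\ge\nu$.*

PROOF. For $i=k,k-1,\dots,1$ we maintain a range $J_i$ of stage $i$, a number $\nu$, and

$$B=J_i\times B_{i+1}\times\dots\times B_{k+1},\qquad G=\sum_{j=i}^kf_j+\sum_{j=i+1}^kc_jx_j,$$

where $B_{k+1}=\{t\}$. They have two properties:

(i) $B$ is oriented, and it is $\nu$-closed for $G$ in the coordinates $i+1,\dots,k$;

(ii) $J_i$ holds every point of $B_{i+1}$.

We start with $i=k$, $J_k=J$ and $\nu=\mu/8$.

Suppose first that $J_i$ has more than one cell, and let $s$ be a node between two of its cells. Apply Lemma 2.1 with $\eta=\nu/4$ to the slice $x_i=s$ of $B$, and call the result $x$. Choose the signs with $e_i=1$. Then

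$$\pm\big(D_1f_i(s,z_{i+1})-D_1f_i(s,x_{i+1})\big)\le0\qquad\text{for }z\in B^\pm. \tag{2.7}$$

Test $s$ at $x_{i+1}$. If it is a left end, we pass to $B^+,G^+$ from Lemma 2.2, with margin $\nu$ and $S=\{i+1,\dots,k\}$, and we keep the cells of $J_i$ to the right of $s$. If it is a right end, we pass to $B^-,G^-$ and keep the cells to the left of $s$. Property (i) holds with $\nu/4$ in place of $\nu$. Property (ii) follows from (2.7) at the new end of $J_i$, and it is inherited at the other end.

Suppose next that $J_i$ is a single cell. Put $C_i=B_i=J_i$ and $c_i=c(C_i)$, and add $f_{i-1}+c_ix_i$ to $G$. If $i>1$, adjoin the factor $J_{i-1}=J(C_i)$ to $B$. By (T2) the new box is oriented, and (ii) holds for $i-1$. Let $s\ne0$ be the first node of $C_i$. On the face $x_i=s$, condition (T3) and property (ii) for $i$ give

$$\partial_iG=D_2f_{i-1}(x_{i-1},s)+c_i+D_1f_i(s,x_{i+1})\le p(s)+c^+(s)+D_1f_i(s,x_{i+1})\le-\mu .$$

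For $i=1$ this holds because $f_0=0$ and $p=0$. The opposite face is treated in the same way. So the box is closed in coordinate $i$ too, and we continue with $i-1$, or stop if $i=1$.

Each inner node is tested at most once, which gives the bound on $\nu$. Each $c_j$ changes in total by at most $\frac{\mu}{16}(1+\frac14+\dots)\le\mu/8$. ■

Now we show that a new parameter value can be entered into a table. This adds only one node per stage.

LEMMA 2.4. *Consider a table of depth $k+1\ge1$ with margin $\mu\le1$, and let $t\in I_{k+1}$. With at most one application of Lemma 2.3 and one further application of Lemma 2.1, one obtains a table with margin $\mu/4$ in which $t$ is a new inner node of stage $k+1$. Every stage receives exactly one new node, every price changes by $\mu/2$ in modulus, and the intervals $I_i$ are unchanged.*

PROOF. Choose a cell $C_{k+1}$ containing $t$ and put $x_{k+1}=t$. If $k\ge1$, apply Lemma 2.3 with $J=J(C_{k+1})$, which is allowed by (T2). Then compute a $\mu/8$-stationary point $x$ on the resulting box. Since the box is closed and $|c_i-c(C_i)|\le\mu/8$, we have for $i\le k$:

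$$D_2f_{i-1}(x_{i-1},x_i)+c(C_i)+D_1f_i(x_i,x_{i+1})\ \begin{cases}\le\mu/4&\text{unless }x_i=0,\\ \ge-\mu/4&\text{unless }x_i=1.\end{cases} \tag{2.8}$$

For $i=1,\dots,k+1$, split $C_i$ at a new node $x_i$ with slope

$$p(x_i)=D_2f_{i-1}(x_{i-1},x_i).$$

Both parts inherit the price of $C_i$. Then raise by $\mu/2$ all prices of stage $i$ to the left of the new node, and lower by $\mu/2$ all prices to its right.

For $i\le k$ the new node divides the range $J(C_{i+1})$ into two ranges. If $D_1D_2f_i\le0$ on $I_i\times C_{i+1}$, assign the left range to the left part of $C_{i+1}$ and the right range to the right part. Otherwise assign them crosswise. All other cells keep their ranges.

The price drop is $\mu$ at the new nodes and is unchanged at the old ones. So (T1) holds with $\mu/4$. The inequalities (2.5) at the old ends of ranges lose at most $\mu/2$. The inequalities (T3) at the old ends of cells persist, since ranges only shrink.

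It remains to check the new ends. Suppose that $D_1D_2f_i\le0$ on $I_i\times C_{i+1}$, and consider the left part of $C_{i+1}$. Its last node is $x_{i+1}$, and the last node of its range is $x_i$. For $y$ in this cell and $z$ in this range we have $y\le x_{i+1}$ and $z\le x_i$. Therefore

$$D_1f_i(x_i,y)\ge D_1f_i(x_i,x_{i+1}),\qquad D_2f_i(z,x_{i+1})\ge p(x_{i+1}).$$

The second inequality is (T3). The first one, together with (2.8) and $c^-(x_i)=c(C_i)+\mu/2$, gives (2.5.b) with margin $\mu/4$. For the right part all inequalities are reversed. The crosswise case follows by reflecting $x_i$. ■

The following theorem solves Problem A\*. Its proof is the forward pass.

THEOREM 2.1. *Assume (V), with given turning points, and let $0<\epsilon\le\frac12$. With $O((m+1)n^2\lambda^3)$ evaluations, each to accuracy $2^{-O(\lambda)}$, one can find*

*a. a vector $c$ with $\|c\|\le\epsilon/2$ and an oriented box which is $\nu$-closed for $F_c$, where $2^{-O(\lambda)}\le\nu\le\epsilon/4$,*

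*b. an $\epsilon$-stationary point of $F$ on $[0,1]^n$.*

PROOF. We start with the margin $\mu_0=\epsilon/(8m+8)$, and $\mu$ always denotes the current margin. For $k=1,\dots,n$ we construct a table of depth $k$ with the following property:

$$I_k\text{ holds every }t\in[0,1],\text{ and no outgoing turning point of }x_k\text{ is interior to }I_k. \tag{2.9}$$

Suppose that the stages before $k$ have been constructed. As nodes of stage $k$ take $0$, $1$ and the incoming turning points of $x_k$. Give each node $s$ the slope $D_2f_{k-1}(0,s)$, and give the cells, from left to right, the prices $0,-4\mu,-8\mu,\dots$. If $k\ge2$, put $J(C)=I_{k-1}$ for all these cells. Then (T1) is clear, (T2) follows from (V) and from (2.9) for $k-1$, and (T3) follows from (2.1).

Next, enter the outgoing turning points of $x_k$ one at a time by Lemma 2.4. Afterwards apply the test (2.6) to each of them. By (2.1) the outcome is valid for every $t$. Regard the first node of the list as a left end and the last node as a right end. In the sequence formed by these two nodes and the outgoing turning points, some left end is immediately followed by a right end. Keep only the cells of stage $k$ between these two. This preserves (T1)–(T3) and establishes (2.9).

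Lemma 2.4 is used at most $m$ times in all. So we always have $\mu\ge4^{-m}\mu_0$. The inner nodes of a stage come from its incoming turning points and from the applications of Lemma 2.4, and hence there are at most $m$ of them. Thus we may take $N=nm$.

Finally apply Lemma 2.3 with $k=n$, $J=I_n$ and a dummy value $t$; recall that $f_n=0$. This gives the box in statement a, with

$$4^{-m-nm}\mu_0/8\le\nu\le\mu_0/8,\qquad \|c\|\le4m\mu_0+\tfrac12\mu_0\big(1+\tfrac14+\dots\big)+\tfrac18\mu_0\le\epsilon/2 .$$

Compute a $\nu$-stationary point of $F_c$ on this box. By (2.3) it is $\nu$-stationary for $F_c$ on the whole cube, and so it is $\epsilon$-stationary for $F$.

Lemma 2.1 has been applied at most $(m+1)(nm+1)$ times, always with $\log(L/\eta)=O(\lambda)$. This gives the stated bound. ■

REMARK 2.1. The table of depth $k$ is built from $f_1,\dots,f_k$ alone and serves for every continuation of the problem that satisfies (V). In this sense it is a local version of the principle of optimality. It has at most $m+2$ nodes per stage, whereas the marginal function $\phi_k$ in Example 1.2 can have $2^{k-1}$ isolated global minima.

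## 3. Problem B\*: Computing local minima

The point in Theorem 2.1.b may be close to a saddle. However, a minimum of $F_c$ over the closed box in Theorem 2.1.a is a local minimum for (P$_c$). We now shrink this box in such a way that its size and its margin decrease at the same rate. This forces positive curvature, although no second derivative is evaluated.

We call $\hat x$ a *nondegenerate local minimum* for (P$_c$) if the following conditions hold, where $A=\{j\mid0<\hat x_j<1\}$:

$$\partial_jF_c(\hat x)>0\ \text{ if }\hat x_j=0,\qquad\partial_jF_c(\hat x)<0\ \text{ if }\hat x_j=1,\qquad\partial_jF_c(\hat x)=0\ \text{ if }j\in A, \tag{3.1}$$

$$\text{the Hessian }D_A^2F(\hat x)\text{ with respect to the variables }x_j,\ j\in A,\text{ is positive definite.} \tag{3.2}$$

The active constraints of the cube have linearly independent gradients, and (3.1), (3.2) imply the strong second-order sufficient condition. Hence such a point is a strongly stable local minimum ([12]; see also [10, Remark 3.2]).

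LEMMA 3.1. *Let an oriented box be $\nu$-closed for $F_c$, where $0<\nu\le\frac12$. With $O(\log(nL/\nu))$ applications of Lemma 2.1, each with $\log(1/\eta)=O(\log(nL/\nu))$, one finds a vector $c'$ with $\|c'-c\|\le2\nu$ and a box with sides at most $\nu$ which contains a nondegenerate local minimum for* (P$_{c'}$).

PROOF. Let $T$ be the least integer for which $\omega=n2^{-T}$ satisfies $L\omega\le\nu/(2n)$. Then $T\ge2$ and $\omega\le\nu<1$. Put

$$\nu_r=2^{-r}\nu\Big(1-\frac r{2T}\Big),\qquad\eta_r=\frac{2^{-r}\nu}{4T},$$

so that $\nu_0=\nu$ and $\nu_{r+1}=\nu_r/2-\eta_r>0$ for $r<T$.

For $r=0,\dots,T-1$, compute an $\eta_r$-stationary point on the current box and apply Lemma 2.2 with $S=\{1,\dots,n\}$. In each coordinate the sides of $B^+$ and $B^-$ add up to the side of $B$. Keep the box with the smaller sum of sides, together with its function. At the end we have a box with sides at most $\omega$ which is $\nu_T$-closed, where $2\nu_T=2^{-T}\nu$. The linear term has changed by at most $\nu$.

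If $l_j=0$ for this box, then $u_j<1$. By (2.3) the $j$th partial derivative is positive on the upper face, and so it is at least $-L\omega$ on the box. We add $\nu$ to the $j$th linear coefficient, which makes that derivative positive on the box, and we replace the $j$th interval by $\{0\}$. Coordinates with $u_j=1$ are treated symmetrically. Let $c'$ and $[l,u]$ be the resulting vector and box, and let $A$ be the set of remaining coordinates. Then $\|c'-c\|\le2\nu$.

For $j\in A$ both inequalities (2.3) still hold, with margin $\nu_T$. In particular $d_j=u_j-l_j>0$. A minimum $\hat x$ of $F_{c'}$ over the box therefore has $l_j<\hat x_j<u_j$ for $j\in A$, and it satisfies (3.1).

To prove (3.2) we may assume, after reflections, that all mixed derivatives are nonpositive on the box. Put

$$H=\int_0^1D_A^2F\big(l+\theta(u-l)\big)\,d\theta .$$

This symmetric matrix has nonpositive entries off the diagonal, and for $j\in A$

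$$(Hd)_j=\partial_jF_{c'}(u)-\partial_jF_{c'}(l)\ge2\nu_T=\frac\nu n\,\omega\ge\frac\nu n\,d_j .$$

Gershgorin's theorem, applied to $\operatorname{diag}(d)^{-1}H\operatorname{diag}(d)$, shows that all eigenvalues of $H$ are at least $\nu/n$.

The stage costs with odd index contribute a block diagonal matrix to $D^2F$, and so do those with even index. By the bound on the third derivatives, each block varies on the box by at most $L\omega/2$ in the spectral norm. Hence all eigenvalues of $D_A^2F(\hat x)$ are at least $\nu/n-L\omega\ge\nu/(2n)$. ■

Together with §2 this gives the answer to Problem B\*.

THEOREM 3.1. *Let the $f_i$ be $C^3$-functions whose partial derivatives of orders one to three are bounded by $L/8$, where $L\ge1$. Assume (V), with $m$ given turning points, and let $0<\epsilon\le\frac12$. With*

$$O\Big((m+1)\,n^2\,\big(nm+\log(nL/\epsilon)\big)^3\Big)$$

*evaluations of first derivatives of single stage costs, each to accuracy $2^{-O(\lambda)}$, one can find a vector $c$ with $\|c\|\le\epsilon$ and a box with sides at most $\epsilon/4$ which contains a nondegenerate, and hence strongly stable, local minimum for* (P$_c$).

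PROOF. Apply Lemma 3.1 to the box of Theorem 2.1.a. The final linear term has norm at most $\epsilon/2+2\nu\le\epsilon$. The additional work is $O(n^2\lambda^3)$ evaluations. ■

For polynomial data the turning points and the bound $L$ need not be supplied.

THEOREM 3.2. *Let the $f_i$ be polynomials with rational coefficients which satisfy (V), and let $\epsilon\in(0,\frac12]$ be rational. One can compute rational vectors $c$ and $\tilde x$ such that $\|c\|\le\epsilon$ and $\|\tilde x-\hat x\|\le\epsilon$ for a strongly stable local minimum $\hat x$ of* (P$_c$). *The number of bit operations is polynomial in $n$, the degrees, and the binary lengths of the coefficients and of $\epsilon$.*

PROOF. A bound $L$ of polynomial length is read off from the coefficients. If $D_1D_2f_i$ vanishes identically, the stage needs no turning points. Otherwise regard $D_1D_2f_i(s,t)$ as a polynomial in $t$, and let $a(s)$ be the greatest common divisor of its coefficients. For fixed $\alpha$ and all but finitely many $t$, the sign of $D_1D_2f_i(\cdot,t)$ changes at $\alpha$ exactly if $\alpha$ is a zero of $a$ of odd multiplicity. Under (V), these zeros in $(0,1)$ are therefore the outgoing turning points. The incoming ones are found in the same way. So $m$ is polynomially bounded. The turning points can be isolated, ordered and approximated in polynomial time [4], and the signs in (V) are found by evaluation at suitable rational points.

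Every interval that we bisect lies in a cell of a completed stage. It thus lies between two successive members $b<b'$ of the set formed by $0$, $1$ and the turning points of that variable. We represent its points as $(1-\theta)b+\theta b'$ with dyadic $\theta\in[0,1]$. In Lemmas 2.1 and 3.1 we measure lengths by $\theta$. These lengths are at most 1 and are not smaller than the true ones, so all estimates remain valid. Comparisons of points and of lengths are now exact.

A new value of $\theta$ only arises as a midpoint of two earlier ones, so its binary length is bounded by the total number of bisection steps. The margins and prices are rational numbers of polynomial length. Each evaluation is needed to $O(\lambda)$ digits only, and takes polynomial time. The assertion follows from Theorem 3.1, with $\tilde x$ a rational approximation of a corner of the final box. ■

REMARK 3.1. The point $\hat x$ is an iterated local minimum for (P$_c$) in the sense of [10], for every division of the variables into two blocks. Indeed, a principal submatrix of $D_A^2F(\hat x)$ is positive definite, so the first phase is strongly stable. Its Schur complement is positive definite as well, and this is the second-order condition for the second phase.

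REMARK 3.2. With inexact evaluations the perturbation $c$ cannot be omitted. The functions $\pm\delta\sum x_j$ cannot be told apart for very small $\delta$, but their only local minima are opposite corners of the cube.

On the other hand, suppose that every stationary point of (P) satisfies strict complementarity and has a regular matrix $D_A^2F$. By compactness and the implicit function theorem, there is a constant $K$ with the following property. For small $c$, every stationary point of (P$_c$) lies within $K\|c\|$ of a stationary point of (P) with the same active constraints and the same inertia. For all sufficiently small $\epsilon$, the computed point is then within $(K+1)\epsilon$ of a strongly stable local minimum of (P) itself.

REMARK 3.3. The theorems make no claim about the value of the local minimum that is found. We also do not know whether Theorem 3.2 remains true for polynomial stage costs which violate (V), for instance with a nonconvex control cost $r_i$ in Example 1.1. The mixed derivative may then change sign along slanted curves, and (2.1) is lost.
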